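# Selecting on Ancestry: A Phase Transition in the Optimal Regret of Directed Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed evolution (DE) improves a population of $M$ binary sequences of length $d$ through $T$ rounds of mutation, recombination and selection. In the bandit model of Yuan et al. (2022), a recombinant is kept if its predicted utility reaches the average of its parents, a test that at least half of all recombinants pass. We determine, up to logarithmic factors, the least Bayesian regret attainable with any test that passes at least a $1/K$ fraction. For every fixed $K>1$ it is

$$
\tilde\Theta\Big(\min\big\{dMT,\ d^2+Md\min\{\sqrt d,\,M^{\gamma(K)}\}\big\}\Big),\qquad \gamma(K)=\min\Big\{1,\frac{2}{\log_2 2K}\Big\}.
$$

The rate has a phase transition at $K=2$. For $K\le2$, no policy improves on $d^2+Md^{3/2}$. For every $K>2$, there is a range of population sizes with a polynomial improvement. The selection rule that achieves it ignores utility and keeps the descendants of a randomly chosen individual. This amplifies genetic drift, which directed mutation converts into progress. The matching lower bound limits how far any adaptive selection rule can concentrate a random pedigree.

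## 1 Introduction

A protein engineer can rarely afford to synthesize an arbitrary library in each round of an experiment. DE obtains the next library from the current one by mutation and recombination. Evaluating a sequence is expensive, so recombinants are screened first and only the survivors are measured.

Yuan et al. [1] cast this process as a Bayesian linear bandit. Their algorithm, TS-DE, mutates the sites at which at least half of the population appears to be wrong, and keeps the children that appear at least as good as their parents' average. They state a regret bound of $\tilde O(d^2\sqrt{MT})$. They attribute a factor $\sqrt d$ in it to evolution, because their selection step needs about $\sqrt d$ rounds to make substantial progress.

In this paper we ask what the best possible screen can achieve. We keep the operators of [1] and allow any acceptance rule that uses at most $K$ recombinants per survivor on average. TS-DE has $K=2$. One might expect a larger constant $K$ to affect only constant factors, since keeping the best $1/K$ of a Gaussian sample gains $O(\sqrt{\log K})$ standard deviations. We show that $K$ changes the exponent.

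Suppose the screen favors the descendants of one individual, the *founder*. Their number grows by a factor $2K$ per round, while the founder's share in each of them halves. After $\log_{2K}M$ rounds they fill a constant fraction of the population. Every site's frequency has then moved by about $M^{-1/\log_2 2K}$ towards the founder's value. This exceeds the sampling noise $M^{-1/2}$ exactly when $K>2$. The moves are unbiased, but directed mutation pushes back those that go the wrong way. All sites therefore reach the target together in $\tilde O(M^{\gamma(K)})$ rounds.

Our main technical result is that no policy does substantially better than the faster of this mechanism and ordinary selection, even if it knows the utility function.

## 2 Related work

**Evolutionary algorithms.** The $\sqrt d$ time scale for uniform crossover with selection on additive fitness is classical [2, 3]. Qiu et al. [4] extend evolutionary bandits to tree search and prove a $\sqrt T$-type bound, assuming that each search step optimizes locally. Brandenberger, Doron-Arad and Mossel [5] prove query lower bounds for guided genetic algorithms that choose their parents freely. These works do not determine the best screen under random mating.

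**Genetic contributions.** Our pedigree weights are the long-term genetic contributions of quantitative genetics. Wray and Thompson [6] relate their sum of squares to inbreeding. Woolliams and Thompson [7] write genetic gain as a weighted sum of Mendelian sampling terms, and Lemma A.2 adds mutation to that decomposition. The closest precedent for our construction is by Coron and Le Jan [8]. In a biparental Moran model, they show that one infinitely advantaged mutant contributes a share of order $M^{-1/2}$ to the population's genome. Our threshold $2K\cdot(1/2)^2=1$ has the form of the Kesten–Stigum threshold [9]. To our knowledge, the extremal bound over all adaptive screens and its consequences for optimization are new.

**Linear bandits.** Bayesian regret that is polylogarithmic in the horizon goes back to Lai [10], with finite-time versions in [11]. Zhu, Duchi and Van Roy [12] isolate an additive burn-in cost for linear-Gaussian bandits. Our $d^2$ term is of that kind. Its proof and our use of phased elimination are standard.

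**Remark.** The result determines the optimum over a class of policies that contains TS-DE. The lower bound applies to TS-DE, while the upper bound is for a new algorithm.

## 3 Bandit model for screened directed evolution

### 3.1 Utility model, mutation and recombination

We use the model of [1] with unit prior and noise variances. A population is a list of $M\ge2$ sequences in $\{0,1\}^d$. The initial population $S_0$ is arbitrary and fixed.

**Assumption 3.1 (Utility and feedback).** The utility is $f(x)=\langle\theta^\star,x\rangle$ with $\theta^\star\sim\mathcal N(0,I_d)$. Evaluating $x$ returns $u(x)$, which is $f(x)$ plus independent $\mathcal N(0,1)$ noise.

**Definition 3.2 (Operators).** For $\mathcal I\subseteq[d]$ and $\mu\in(0,1]$, $\texttt{Mut}(x,\mathcal I,\mu)$ replaces each $x_i$, $i\in\mathcal I$, by a fair bit, independently with probability $\mu$. The operator $\texttt{Rcb}(x,y)$ copies each site from $x$ or $y$ according to an independent fair coin.

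The endpoint $\mu=1$ is excluded in [1]. Our algorithm can use $\mu$ sufficiently close to 1 instead, at an arbitrarily small cost in regret.

### 3.2 Screens and policies

**Definition 3.3 ($K$-screen).** A *candidate* from a population $(x_1,\dots,x_M)$ is a triple $(j,j',z)$, where $j,j'$ are independent and uniform in $[M]$ and $z=\texttt{Rcb}(x_j,x_{j'})$. A *screen* assigns an acceptance probability to each triple. It is a *$K$-screen* if a random candidate is accepted with probability at least $1/K$.

**Definition 3.4 ($K$-screened policy).** In round $t$, the policy takes three steps. Its choices may depend on the whole history and on private randomness.

1. It chooses $(\mathcal I_t,\mu_t)$ and applies $\texttt{Mut}(\cdot,\mathcal I_t,\mu_t)$ independently to every member of $S_{t-1}$, obtaining $S'_{t-1}$.
2. It inspects $S'_{t-1}$, chooses a $K$-screen, and draws candidates until $M$ are accepted. Their sequences form $S_t=(x_{t,1},\dots,x_{t,M})$.
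3. It evaluates every member of $S_t$.

Given everything before the draws, the accepted candidates are i.i.d., with density at most $K$ relative to an unscreened candidate. Conversely, every law with density at most $K$ arises from a $K$-screen.

TS-DE is $2$-screened. The children $z$ and $x_j+x_{j'}-z$ are equally likely, and under a linear score at least one of them reaches the parents' average.

### 3.3 Regret minimization problem formulation

**Definition 3.5 (Bayesian regret).** With $x^\star$ a maximizer of $f$,

$$
\operatorname{BayesRGT}(T,M)=\mathbb E\sum_{t=1}^T\sum_{j=1}^M\big(f(x^\star)-f(x_{t,j})\big).
$$

Throughout, $K>1$ and

$$
\gamma=\gamma(K),\qquad \tau=\min\{\sqrt d,M^\gamma\},\qquad \kappa=\min\{\tfrac12,1-\tfrac1K\},\qquad L=10\log(dKMT).
$$

The letters $c,C$ denote positive absolute constants that may change between occurrences. The constants $C_1$ and $M_0$ are absolute and sufficiently large.

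## 4 Founder selection-guided directed evolution (FS-DE)

### 4.1 Founder selection and directed mutation

The first module looks only at parent indices.

> **Module 1.** $\texttt{Founder\_Selection}(S)$
>
> 1. Mark one uniformly random member of $S$.
> 2. Let $k$ be the least integer with $(2K)^k>M/4$. Perform $k$ crossover steps, one per round, with no mutation between them. In each step:
>    - Let $\rho$ be the marked fraction of the current population, and $g=2\rho-\rho^2$.
>    - Accept and mark every candidate that has a marked parent.
>    - Accept any other candidate, unmarked, with probability $(1/K-g)_+/(1-g)$.

The acceptance probability is $\max\{g,1/K\}$, so each step uses a $K$-screen.

The second module drives a set $R$ of sites to target values $x^\circ$. Let $p_i(S)$ be the fraction of $S$ that agrees with $x^\circ$ at site $i$. The mutation rule is the directed mutation of [1]. Case (c) is a randomized form of their selection rule.

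> **Module 2.** $\texttt{Fixation}(R,x^\circ,\mu)$
>
> Run $\lceil C_1\tau L/(\kappa\mu)\rceil$ blocks. A block first mutates the sites $\{i\in R:p_i(S)\le\frac12\}$ at rate $\mu$. It then continues as follows.
>
> **(a)** If $M^\gamma<\sqrt d$, $K>2$ and $M\ge M_0$, run Module 1.
>
> **(b)** If $M^\gamma<\sqrt d$ and (a) does not apply, perform one crossover step accepting every candidate.
>
> **(c)** If $M^\gamma\ge\sqrt d$, perform one crossover step with acceptance probability $1-\kappa+\kappa\operatorname{sign}(D)$. Here $D$ is the child's number of agreements with $x^\circ$ on $R$ minus its parents' average, and $\operatorname{sign}(0)=0$.

In case (c), $D$ is symmetric given the parents. Every parent pair therefore has acceptance probability $1-\kappa\ge1/K$.

### 4.2 Full algorithm

Call a child *fresh* if it shares no parent with an earlier child of the same round.

> **Algorithm 1.** FS-DE
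>
> Set $A_0=[d]$. Run phases $\ell=0,1,\dots$ until round $T$, with $\epsilon_\ell=2^{-\ell}\sqrt{2L}$ and $n_\ell=\lceil C_1L(d+\epsilon_\ell^{-2})\rceil$.
>
> 1. **Exploration.** In each round, mutate $A_\ell$ at rate 1 and accept every candidate. Continue until there are $2n_\ell$ fresh children.
> 2. **Estimation.** Split the first $2n_\ell$ of them into consecutive pairs $(z,z')$. For $i\in A_\ell$, set
> $$\hat\theta_i=\frac2{n_\ell}\sum_{(z,z')}\big(u(z)-u(z')\big)(z_i-z_i').$$
> 3. **Fixation.** Let $R=\{i\in A_\ell:|\hat\theta_i|>\epsilon_\ell/4\}$ and $x_i^\circ=\mathbf 1\{\hat\theta_i>0\}$. Run $\texttt{Fixation}(R,x^\circ,1)$ and set $A_{\ell+1}=A_\ell\setminus R$.

## 5 Main results

### 5.1 Founder selection as an optimization iteration

**Theorem 5.1 (Amplified drift).**

(i) Let $K\ge2$, $M\ge M_0$ and $S^+=\texttt{Founder\_Selection}(S)$. At every site,

$$
\mathbb E\,p_i(S^+)=p_i(S),\qquad \operatorname{Var}p_i(S^+)\ge cM^{-\gamma}\,p_i(S)\big(1-p_i(S)\big).
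$$

(ii) For all $K>1$, $M\ge2$ and every starting population, Module 2 takes $O(\tau L^2/(\kappa\mu))$ rounds. With probability at least $1-e^{-L}$, every sequence then agrees with $x^\circ$ on $R$.

The proof is in Appendix B.

**Remark on diversity.** The analysis in [1] rests on an expected gain in utility at each selection step. Founder selection has no expected gain. It removes diversity quickly, and directed mutation restores diversity only at sites where the wrong value is winning.

### 5.2 Optimal regret

**Theorem 5.2.** Let $\mathcal R=\min\{dMT,\ d^2+Md\tau\}$. For all $d,T\ge1$, $M\ge2$, $K>1$ and $S_0$, every $K$-screened policy satisfies

$$
\operatorname{BayesRGT}(T,M)\ge c\,L^{-14-4/\gamma}\,\mathcal R .
$$

FS-DE is $K$-screened and satisfies

$$
\operatorname{BayesRGT}(T,M)\le C\kappa^{-1}L^3\,\mathcal R .
$$

The term $Md\tau$ comes from a speed limit that does not depend on learning.

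**Theorem 5.3 (Speed limit).** Consider a $K$-screened policy that may be told $\theta^\star$. Suppose that under each of its screens, an accepted candidate has any given parent pair $(j,j')$ with probability at most $K_0/M^2$, where $1\le K_0\le K$. This always holds with $K_0=K$. Put $\gamma_0=\gamma(K_0)$. Then the expected regret in round $n\le T$ is at least $Md/256$ whenever

$$
n\le c\,L^{-14-4/\gamma_0}\min\{\sqrt d,M^{\gamma_0}\}. \tag{1}
$$

The improvement for $K>2$ needs both selection between families and site-directed mutation.

**Corollary 5.4.** A $K$-screened policy has regret at least $cL^{-18}\min\{dMT,\ d^2+Md^{3/2}\}$ in each of the following cases:

1. $K\le2$. This includes TS-DE.
2. The accepted parent pairs are uniform. This includes keeping the best of $K$ siblings.
3. Mutation is undirected, meaning $\mathcal I_t\in\{\emptyset,[d]\}$ for all $t$.

**Remark on regret bound.** For $T\ge d$, the optimal rates are as follows, up to logarithmic factors.

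| $K$ | $\gamma(K)$ | $M=d^{2/3}$ | $M=d$ |
|---|---|---|---|
| $1<K\le2$ | $1$ | $d^{13/6}$ | $d^{5/2}$ |
| $4$ | $2/3$ | $d^{19/9}$ | $d^{5/2}$ |
| $8$ | $1/2$ | $d^2$ | $d^{5/2}$ |
| $32$ | $1/3$ | $d^2$ | $d^{7/3}$ |
| $128$ | $1/4$ | $d^2$ | $d^{9/4}$ |

For $M=d^m$, the improvement over $K=2$ is polynomial exactly when $\frac12<m<\frac14\log_2 2K$. With $K=M^\varepsilon$ for fixed $\varepsilon>0$, we have $\tau\le4^{1/\varepsilon}$, and FS-DE has regret $\tilde O(d^2+Md)$. By Lemma A.4, this is optimal even among learners that can synthesize arbitrary batches.

For comparison, the appendix of [1] arrives at $\tilde O(d^2\sqrt{MT}+Md^{5/2})$ and drops the second term as lower order in $T$. We have not optimized our constants or logarithmic factors, and we make no claim about practical population sizes.

### 5.3 Proof sketch

**Step 1: Pedigree decomposition.** The mean of $S_n$ is a weighted sum of earlier mutation and crossover noise. The weights are the ancestors' contributions to $S_n$. Directed mutation can at best discard an initial segment of this sum, separately at each site.

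**Step 2: Bounding the noise.** The weights and the discarded segments depend on the noise, so we bound all choices simultaneously. If each generation's squared weights sum to at most $\omega$, the gain in correct sites is $\tilde O(n\sqrt d+d\sqrt{n\omega})$. The two terms correspond to ordinary selection and to drift.

**Step 3: Bounding the weights.** We show that $\omega=\tilde O(M^{-\gamma})$ under every policy. While ancestry from a given set is rare, one round multiplies its $r$-th moment by at most about $2K\cdot2^{-r}$. This is a contraction for $r>\log_2 2K$. An exponential supermartingale makes the estimate uniform over all sets of ancestors.

## Appendix A: Proofs of Theorems 5.2 and 5.3

### A.1 Notations and filtration

Fix a policy as in Theorem 5.3 and a round $1\le n\le T$. Reveal $\theta^\star$ and the policy's private randomness first. In each round, reveal the mutated sequences one at a time, then the accepted candidates one at a time, and then everything else.

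Let $\pi_t(j)$ and $\pi_t'(j)$ be the parents of member $j$ of $S_t$. Define probability vectors $w_n,\dots,w_0$ on $[M]$ by

$$
w_{n,j}=\frac1M,\qquad w_{t-1,a}=\frac12\sum_jw_{t,j}\big(\mathbf 1\{\pi_t(j)=a\}+\mathbf 1\{\pi'_t(j)=a\}\big). \tag{2}
$$

Write $w_t(A)=\sum_{j\in A}w_{t,j}$ and $\omega=\mathbb E\max_{0\le t\le n}\|w_t\|_2^2$. The vector $w_t$ depends on later rounds, so we never treat it as adapted.

**Lemma A.1 (Pedigree bound).** $\omega\le CL^{13+4/\gamma_0}M^{-\gamma_0}$.

*Proof.* See Appendix C. ∎

### A.2 Decomposition of the population mean

Let $y_{t,j}\in\{\pm1\}^d$ equal $+1$ exactly where $x_{t,j}$ agrees with $x^\star$. Define $y'_{t,j}$ in the same way for $S_t'$. Put $\nu_{t,i}=1-\mu_t\mathbf 1\{i\in\mathcal I_t\}$. With $\circ$ the entrywise product, define the noise vectors $\zeta_{t,j}$ and $\xi_{t,j}$ by

$$
y'_{t-1,j}=\nu_t\circ y_{t-1,j}+\zeta_{t,j},\qquad
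y_{t,j}=\tfrac12\big(y'_{t-1,\pi_t(j)}+y'_{t-1,\pi'_t(j)}\big)+\xi_{t,j}.
$$

Set $m_t=\sum_jw_{t,j}y_{t,j}$, so that $m_n$ is the ordinary average over $S_n$. By (2),

$$
m_t=\nu_t\circ m_{t-1}+\Delta_t,\qquad \Delta_t=\sum_j\big(w_{t-1,j}\zeta_{t,j}+w_{t,j}\xi_{t,j}\big). \tag{3}
$$

For $h\in\{0,\dots,n\}^d$, let $G_h=\sum_i\sum_{h_i<t\le n}\Delta_{t,i}$.

**Lemma A.2.** $\sum_im_{n,i}\le\sum_i(m_{0,i})_++\max_hG_h$.

*Proof.* Since $\nu_{t,i}\in[0,1]$, equation (3) gives the Lindley-type recursion $(m_{t,i})_+\le\big((m_{t-1,i})_++\Delta_{t,i}\big)_+$. By induction,

$$
(m_{n,i})_+\le(m_{0,i})_++\max_{0\le h_i\le n}\sum_{h_i<t\le n}\Delta_{t,i}.
$$

Sum over $i$. ∎

### A.3 Bounding the noise

**Lemma A.3.** For every fixed nonempty $\mathcal H\subseteq\{0,\dots,n\}^d$,

$$
\mathbb E\max_{h\in\mathcal H}G_h\le Cn\sqrt{dL}+C\sqrt{n\omega d\,(1+\log|\mathcal H|)}.
$$

*Proof.* Fix $h$. For $t\in[n]$ and $j\in[M]$, consider the variables

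$$
\sum_{i:h_i<t}\zeta_{t,j,i}\qquad\text{and}\qquad\sum_{i:h_i<t}\xi_{t,j,i}.
$$

List them in the order revealed as $Y^h_1,\dots,Y^h_{2nM}$. Then $G_h=\sum_av_aY^h_a$, where the coefficients $v_a\ge0$ are entries of the vectors $w_t$. They satisfy $\sum_av_a=2n$ and $\|v\|_2^2\le2n\max_t\|w_t\|_2^2$.

Given the past, $\zeta_{t,j}$ has independent centered coordinates, each in an interval of length 2. The same holds for the crossover noise of an unscreened candidate, given its parents. Hoeffding's inequality and the density bound give

$$
\mathbb P(Y_a^h>u\mid\text{past})\le Ke^{-u^2/(2d)}\qquad(u\ge0).
$$

Let $b=\sqrt{2d\log(2nMK)}\le C\sqrt{dL}$. Then $\mathbb P(Y_a^h-b>u\mid\text{past})\le e^{-u^2/(2d)}/(2nM)$, and hence

$$
\mathbb E\Big[e^{(Y_a^h-b)_+^2/(4d)}\,\Big|\,\text{past}\Big]\le1+\frac1{2nM}\int_0^\infty e^{s}e^{-2s}\,ds=1+\frac1{2nM}.
$$

Thus $\Sigma_h=\sum_a(Y_a^h-b)_+^2$ satisfies $\mathbb Ee^{\Sigma_h/(4d)}\le e$. Jensen's inequality gives

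$$
\mathbb E\max_{h\in\mathcal H}\Sigma_h\le4d(1+\log|\mathcal H|).
$$

On every sample path, $G_h\le2nb+\|v\|_2\sqrt{\Sigma_h}$. Take the maximum over $h$, then expectations, and apply Cauchy–Schwarz. ∎

### A.4 Proof of Theorem 5.3

The population $S_0$ is fixed and $x^\star$ is uniform, so each $y_{0,j}$ is uniform on $\{\pm1\}^d$. Using $a_+=(|a|+a)/2$,

$$
\mathbb E\sum_i(m_{0,i})_+\le\frac d2+\frac12\,\mathbb E\max_j\sum_iy_{0,j,i}\le\frac d2+\sqrt{d\log M}.
$$

Apply Lemmas A.2 and A.3 with $\log|\mathcal H|=d\log(n+1)\le dL$. This gives

$$
\mathbb E\sum_im_{n,i}\le\frac d2+Cn\sqrt{dL}+Cd\sqrt{n\omega L}. \tag{4}
$$

By Lemma A.1, the right side is at most $3d/4$ under (1), provided $c$ is small enough.

Let $q_i=(1-m_{n,i})/2$ be the fraction of $S_n$ that is wrong at site $i$. Then $\mathbb E\sum_iq_i\ge d/8$. Since $\mathbb P(|\theta_i^\star|<1/16)\le1/16$, the expected regret in round $n$ is

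$$
M\,\mathbb E\sum_i|\theta_i^\star|q_i\ge\frac M{16}\,\mathbb E\sum_i\Big(q_i-\mathbf 1\{|\theta_i^\star|<\tfrac1{16}\}\Big)\ge\frac{Md}{256}.\qquad∎
$$

### A.5 Lower bounds in Theorem 5.2 and Corollary 5.4

**Lemma A.4.** Any learner that is not told $\theta^\star$, even one that chooses its batches freely, has regret at least $\frac d7\max\{M,\min\{MT,d/4\}\}$.

*Proof.* After $k$ evaluations with design matrix $\Phi$, the posterior covariance is $(I+\Phi^\top\Phi)^{-1}$. Its trace is at least $d-k$, so the posterior mean $\bar\theta$ satisfies $\mathbb E\|\bar\theta\|_2^2\le k$. A sequence $x$ chosen at this point has expected regret

$$
\tfrac12\mathbb E\|\theta^\star\|_1-\mathbb E\langle\bar\theta,x-\tfrac12\mathbf 1\rangle\ge\tfrac12\big(d\sqrt{2/\pi}-\sqrt{dk}\big).
$$

This is at least $d/7$ when $k\le d/4$. The rounds that begin with $k\le d/4$ include the first, and together contain at least $\min\{MT,d/4\}$ evaluations. ∎

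Let $n^*$ be the right side of (1). Theorem 5.3 gives regret at least $cMd\min\{T,n^*\}$ when $n^*\ge1$, and Lemma A.4 gives the same bound when $n^*<1$. Lemma A.4 also gives $c\min\{dMT,d^2\}$. Together these yield

$$
\operatorname{BayesRGT}(T,M)\ge cL^{-14-4/\gamma_0}\min\big\{dMT,\ d^2+Md\min\{\sqrt d,M^{\gamma_0}\}\big\}.
$$

Taking $K_0=K$ proves the lower bound in Theorem 5.2.

In cases 1 and 2 of Corollary 5.4 we may take $\gamma_0=1$. The claim follows because $Md^{3/2}\le d^2$ whenever $M\le\sqrt d$.

In case 3, $\nu_{t,i}$ does not depend on $i$. Sum (3) over $i$ before applying the recursion of Lemma A.2. Only the $n+1$ constant vectors $h$ are then needed. Since $\omega\le1$, Lemma A.3 replaces the right side of (4) by $d/2+Cn\sqrt{dL}$. The rest of the argument applies with $n^*=c\sqrt{d/L}$. ∎

### A.6 Upper bound in Theorem 5.2

Every policy has regret at most $MT\,\mathbb E\|\theta^\star\|_1\le dMT$. For the other bound, let Algorithm 1 continue past round $T$. Phase $\ell$ uses at least $2n_\ell\ge4^\ell$ evaluations, so only phases $\ell<L$ can start by round $T$.

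**Invariant.** Let $E_\ell$ be the event that, at the start of phase $\ell$:

- $|\theta_i^\star|\le\epsilon_\ell$ for all $i\in A_\ell$;
- every sequence agrees with $x^\star$ outside $A_\ell$.

We have $\mathbb P(E_0^c)\le2de^{-L}$.

Condition on $\theta^\star$ and on a history satisfying $E_\ell$. Sites outside $A_\ell$ are constant across the population and are not mutated, so they remain correct. During exploration, the mutated parents are i.i.d. uniform on the sites $A_\ell$. Freshness depends only on parent indices, and distinct fresh children of a round have disjoint parents. The fresh children are therefore i.i.d. uniform on those sites.

For $i\in A_\ell$, the variable $2(u(z)-u(z'))(z_i-z_i')$ has mean $\theta_i^\star$. Its absolute value is at most $2|u(z)-u(z')|$, so its sub-Gaussian norm is at most $C\sqrt{1+d\epsilon_\ell^2}$. For $C_1$ large enough,

$$
\mathbb P\big(|\hat\theta_i-\theta^\star_i|>\epsilon_\ell/4\big)\le2\exp\Big(-\frac{c\,n_\ell\epsilon_\ell^2}{1+d\epsilon_\ell^2}\Big)\le2e^{-L}.
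$$

If all estimates are this accurate, then $x^\circ=x^\star$ on $R$, and $|\theta_i^\star|\le\epsilon_\ell/2$ on $A_{\ell+1}$. With Theorem 5.1(ii), we obtain $\mathbb P(E_\ell\setminus E_{\ell+1})\le(2d+1)e^{-L}$.

The event $E=\bigcap_{\ell<L}E_\ell$ therefore fails with probability at most $CdLe^{-L}$. By Cauchy–Schwarz, its failure contributes at most $dMT\sqrt{\mathbb P(E^c)}\le C$ to the regret.

**Length of a phase.** In an exploration round, each of the first $\lceil M/4\rceil$ children is fresh with probability at least $1/4$. The numbers of fresh children in successive rounds are thus i.i.d., at most $M$, and have mean at least $M/16$. By Wald's identity, exploration uses at most $16(2n_\ell+M)$ evaluations in expectation. The number $N_\ell$ of evaluations in phase $\ell$ satisfies

$$
\mathbb EN_\ell\le C\big(L(d+\epsilon_\ell^{-2})+M\tau L^2/\kappa\big).
$$

It depends only on unscreened parent indices, so it is independent of $\theta^\star$.

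**Final bound.** On $E$, each evaluation in phase $\ell$ costs at most $\sum_i|\theta_i^\star|\mathbf 1\{|\theta_i^\star|\le\epsilon_\ell\}$. This quantity has mean at most $d\min\{1,\epsilon_\ell^2\}$. Each phase therefore contributes at most $C(Ld^2+Md\tau L^2/\kappa)$. Summing over $\ell<L$ completes the proof. ∎

## Appendix B: Proof of Theorem 5.1

### B.1 Growth of the founder's family

Put $\beta=2K$. Let $\rho_l$ be the marked fraction after $l$ steps of Module 1, so $\rho_0=1/M$. Given $\rho_l$, the count $M\rho_{l+1}$ is binomial with $M$ trials and success probability $\phi(\rho_l)$, where $\phi(\rho)=\min\{1,K(2\rho-\rho^2)\}$. Bernoulli's inequality gives

$$
\beta\rho\ge\phi(\rho)\ge1-(1-\rho)^\beta\ge1-e^{-\beta\rho}\ge\beta\rho-\tfrac12\beta^2\rho^2 .
$$

Let $a_l=\beta^l/M$. Then $\mathbb E\rho_l\le a_l$ and $\mathbb E\rho_{l+1}^2\le\beta^2\mathbb E\rho_l^2+a_{l+1}/M$. Dividing by $a_{l+1}^2$ and iterating,

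$$
\mathbb E\rho_l^2\le a_l^2\sum_{s\ge0}\beta^{-s}\le2a_l^2 .
$$

It follows that $\mathbb E\rho_{l+1}\ge\beta\,\mathbb E\rho_l-a_{l+1}^2$, and so

$$
\mathbb E\rho_l/a_l\ge1-\sum_{s=1}^la_s\ge1-2a_l .
$$

The choice of $k$ gives $a_{k-1}\le1/4<a_k$. Hence $\mathbb E\rho_{k-1}\ge a_{k-1}/2$. The Paley–Zygmund inequality gives $\mathbb P(\rho_{k-1}\ge a_{k-1}/4)\ge1/32$. On that event $\beta\rho_{k-1}\ge1/16$, so

$$
\mathbb E\rho_k\ge\frac{1-e^{-1/16}}{32}\ge\frac1{600}. \tag{5}
$$

### B.2 Proof of part (i)

Fix a site $i$. Let $F$ be the founder. Let $J$ be the member of $S$ from which a uniformly chosen member of $S^+$ inherits site $i$.

The screen ignores the crossover coins, so these remain fair and independent given the pedigree. A marked member of $S^+$ has a path of length $k$ to the founder. Site $i$ follows that path with probability at least $2^{-k}$. Since $K\ge2$, we have $2^{k-1}=(\beta^{k-1})^{\gamma/2}\le M^{\gamma/2}$. By (5),

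$$
\bar w:=\mathbb P(J=F)\ge2^{-k}\,\mathbb E\rho_k\ge M^{-\gamma/2}/1200 .
$$

Take $M_0=2400^2$, so that $\bar w\ge2/M$.

Let $p=p_i(S)$, and let $I_F$ indicate that the founder has the target value at site $i$. By symmetry of the labels, given $F$, the index $J$ equals $F$ with probability $\bar w$ and is otherwise uniform on the remaining labels. Therefore

$$
\mathbb E[p_i(S^+)\mid F]=p+\frac{M\bar w-1}{M-1}\,(I_F-p).
$$

The variable $I_F$ is Bernoulli$(p)$, and the coefficient is at least $\bar w/2$. Taking expectations gives the mean. The law of total variance gives $\operatorname{Var}p_i(S^+)\ge\bar w^2p(1-p)/4$. ∎

### B.3 Proof of part (ii)

Condition on the population at the start of a block. For $i\in R$, let $p_i$, $p_i'$ and $p_i''$ be the target frequencies at the start, after mutation, and at the end. We claim that

$$
\mathbb Ep_i'\ge p_i,\qquad \mathbb E[p_i'(1-p_i')]\ge\frac\mu8(1-p_i). \tag{6}
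$$

If $p_i>1/2$, then $p_i'=p_i$ and both bounds hold. Otherwise $\mathbb Ep_i'=p_i+\mu(1/2-p_i)\ge p_i$. Two independent uniform indices are distinct with probability at least $1/2$. Two distinct mutated members differ at site $i$ with probability at least $\mu/2$. Hence $2\,\mathbb E[p_i'(1-p_i')]\ge\mu/4$, which proves (6).

**Cases (a) and (b).** Given the mutated population, $p_i''$ has mean $p_i'$ and variance at least $(c/\tau)\,p_i'(1-p_i')$. In case (a), this is part (i). In case (b), the variance is $p_i'(1-p_i')/M$, and $M\le M_0\tau$. By (6) and Jensen's inequality,

$$
\mathbb E[1-(p_i'')^2]\le1-p_i^2-\frac{c\mu}{8\tau}(1-p_i)\le\Big(1-\frac{c\mu}{16\tau}\Big)(1-p_i^2).
$$

**Case (c).** We follow the ascent argument of [1]. The accepted parent pair is uniform. Suppose the parents differ at $H$ sites of $R$. Before screening, $2D$ is a sum of $H$ independent fair signs. Such a sum has expected absolute value at least $\sqrt{H/2}$ [13]. The mean of $D$ after screening is therefore

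$$
\frac{\kappa\,\mathbb E|D|}{1-\kappa}\ge\kappa\sqrt{H/8}\ge\frac{\kappa H}{\sqrt{8d}}.
$$

The average of $H$ over parent pairs is $2\sum_{i\in R}p_i'(1-p_i')$. By (6),

$$
\mathbb E\sum_{i\in R}(1-p_i'')\le\Big(1-\frac{\kappa\mu}{12\sqrt d}\Big)\sum_{i\in R}(1-p_i).
$$

In every case, for $C_1$ large enough, the final population satisfies $\mathbb E\sum_{i\in R}(1-p_i)\le de^{-2L}$. A single disagreement makes this sum at least $1/M$. By Markov's inequality, the failure probability is at most $Mde^{-2L}\le e^{-L}$. Each block lasts at most $\log_2M\le L$ rounds. ∎

## Appendix C: Omitted proof in Appendix A

We prove Lemma A.1. Set

$$
r=\frac2{\gamma_0}+\frac1L,\qquad \eta=\frac1{5L}.
$$

The definitions of $\gamma_0$ and $L$ give

$$
2\le r\le L,\qquad 2K_0\,2^{-r}\le2^{-1/L},\qquad M^{-2/r}\le2M^{-\gamma_0}. \tag{7}
$$

The last bound uses $\gamma_0-2/r\le1/(2L)$.

**Step 1: A contracting moment.** Fix $0\le t\le n$ and a nonempty set $A\subseteq[M]$ of size $s$. Let $U_k(j)$ be the share of ancestry that member $j$ of $S_{t+k}$ derives from the members $A$ of $S_t$. That is,

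$$
U_0=\mathbf 1_A,\qquad U_{k+1}(j)=\tfrac12\big(U_k(\pi_{t+k+1}(j))+U_k(\pi'_{t+k+1}(j))\big).
$$

By (2), $w_t(A)=\langle w_{t+k},U_k\rangle$ for $0\le k\le n-t$. Define

$$
\bar Q=6L^2s,\qquad \delta=4L^2(\bar Q/M)^{1/r},\qquad V_k=(U_k-k\delta)_+,\qquad Q_k=\sum_jV_k(j)^r .
$$

The process $Q_k$ is adapted, $Q_0=s$, and $0\le V_k\le1$.

Condition on everything before the candidates of round $t+k+1$ are drawn, and suppose $Q_k\le\bar Q$. Put $q=Q_k/M$. If the parents of a child have $V_k$-values $V$ and $V'$, then the child's $V_{k+1}$-value is at most

$$
\Big(\frac{V+V'}2-\delta\Big)_+\le\frac{\max\{V,V'\}}2+\frac{(\min\{V,V'\}-2\delta)_+}2\le\frac{\max\{V,V'\}}2+\frac{VV'}{4\delta}.
$$

For an unscreened candidate, $V$ and $V'$ are independent with $r$-th moment $q$. By Minkowski's inequality, the right side has $L^r$ norm at most

$$
\frac{(2q)^{1/r}}2+\frac{q^{2/r}}{4\delta}\le\frac{(2q)^{1/r}}2\Big(1+\frac1{4L^2}\Big).
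$$

The accepted parent pair has density at most $K_0$. Hence, by (7),

$$
\mathbb E[Q_{k+1}\mid\text{past}]\le2K_0\,2^{-r}e^{r/(4L^2)}Q_k\le e^{-(\log2-1/4)/L}Q_k\le e^{-2\eta}Q_k. \tag{8}
$$

**Step 2: Uniformity over sets.** Given the past, $Q_{k+1}$ is a sum of independent variables in $[0,1]$. For $v\in[0,1]$ we have $e^{\eta v}\le1+\eta e^\eta v$. Whenever $Q_k\le\bar Q$, equation (8) therefore gives

$$
\mathbb E[e^{\eta Q_{k+1}}\mid\text{past}]\le\exp(\eta e^{-\eta}Q_k)\le\exp\big(\eta(1-\eta/2)Q_k\big).
$$

Let $W_k=Q_k+\frac\eta2\sum_{l<k}Q_l$. Then $e^{\eta W_k}$, stopped when $W_k$ first exceeds $\bar Q$, is a nonnegative supermartingale. Thus

$$
\mathbb P\big(\exists k\le n-t:\ W_k>\bar Q\big)\le e^{-\eta(\bar Q-s)}\le e^{-Ls}.
$$

The union bound over $t$ and $A$ totals at most $(n+1)\sum_{s\ge1}M^se^{-Ls}\le1/M$. So with probability at least $1-1/M$, simultaneously for all $t$, $A$ and $k\le n-t$,

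$$
Q_k\le6L^2|A|,\qquad \sum_{l<k}Q_l\le60L^3|A|. \tag{9}
$$

**Step 3: A self-bounding inequality.** Assume (9). The argument in this step is deterministic. Define the finite quantity

$$
B=\max_{0\le t\le n}\ \max_{\emptyset\ne A\subseteq[M]}\frac{w_t(A)}{(|A|/M)^{1/r}},
$$

and let $N=\lceil60L^3(2\log M)^r\rceil\le3L^{r+3}$.

Fix $t$ and $A$, and write $s=|A|$ and $a=(s/M)^{1/r}$. Then $a\ge1/M$ and $\delta\le10L^3a$. For $k\le\min\{N,n-t\}$,

$$
w_t(A)\le k\delta+\langle w_{t+k},V_k\rangle\le30L^{r+6}a+\langle w_{t+k},V_k\rangle. \tag{10}
$$

If $n-t<N$, take $k=n-t$. Since $w_n$ is uniform, Jensen's inequality and (9) give

$$
\langle w_n,V_k\rangle\le(Q_k/M)^{1/r}\le3La .
$$

If $n-t\ge N$, then (9) provides some $k<N$ with $Q_k\le s/(2\log M)^r$. The set $\{V_k>v\}$ has at most $Q_k/v^r$ members. Applying the definition of $B$ to these sets,

$$
\langle w_{t+k},V_k\rangle=\int_0^1w_{t+k}(\{V_k>v\})\,dv\le\frac1M+B\Big(\frac{Q_k}M\Big)^{1/r}\int_{1/M}^1\frac{dv}v\le a+\frac B2a .
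$$

Substitute either bound into (10) and maximize over $t$ and $A$. This gives $B\le31L^{r+6}+B/2$, so $B\le62L^{r+6}$.

**Step 4: The squared weights.** On the event (9), the $s$-th largest entry of $w_t$ is at most $B(s/M)^{1/r}/s$. Since $r\ge2$, this is at most $Bs^{-1/2}M^{-1/r}$. Using (7) and $L^{2/L}\le C$, for every $t$,

$$
\|w_t\|_2^2\le B^2M^{-2/r}(1+\log M)\le CL^{13+4/\gamma_0}M^{-\gamma_0}.
$$

The event (9) fails with probability at most $1/M\le M^{-\gamma_0}$, and $\|w_t\|_2^2\le1$ always. Taking expectations proves Lemma A.1. ∎
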